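\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[bookmarksnumbered, colorlinks, plainpages]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Stability of the prediction error of random fields]{Kolmogorov's stability problem for the prediction error of random fields on $\Z^r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

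\subjclass[2020]{60G25, 60G60, 42A10, 43A46.}

\begin{abstract}
Let $S\subseteq\Z^r$ and $p\in[1,\infty)$. We prove that the $L^p$ errors of linear prediction from $S$, at all points of $\Z^r$, are continuous in total variation at every spectral measure if and only if $S$ is a finite union of cosets of subgroups which form a chain. Continuity of the error at one unobserved point already forces $S$ to be a finite union of cosets. For a closed subset of the strict past, in discrete or continuous time, the error of predicting the present is continuous at every spectral measure if and only if the set is finite. Singular spectra are essential: there are uncountably many subsets of $\Z$ whose prediction errors are continuous at every absolutely continuous measure but not at every measure. The proofs combine approximation in measure with Ramsey theory, sumset estimates, Riesz products and planar Brownian motion.
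\end{abstract}

\maketitle

%=============================================%

\section{Introduction}

The spectral measure of a stationary random field is known only approximately in practice. One would therefore like a small change of this measure to cause only a small change of the computed prediction error. As reported by M.~Frank and L.~Klotz \cite{FK}, the question of stability of prediction was raised by Kolmogorov in 1963. The answer depends on the set of points at which the field is observed. We determine all subsets of $\Z^r$ for which the prediction error is stable.

Let $G$ be a second countable LCA group with dual group $\Gamma$, and let $e_x$ be the character of $\Gamma$ given by $x\in G$. For $S\subseteq G$, write $\cT(S)$ for the complex linear span of the $e_s$, $s\in S$. Let $\cM$ be the set of finite non-negative Borel measures on $\Gamma$, with the total variation norm $\|\cdot\|$. Throughout, $p\in[1,\infty)$. Put
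\[
 d_p(\mu;S,x):=\inf\Big\{\int|e_x-\tau|^p\,d\mu:\tau\in\cT(S)\Big\},\qquad\mu\in\cM .
\]
For $p=2$ this is the mean square error of predicting the value at $x$ of a weakly stationary field with spectral measure $\mu$ from its values on $S$. For $p\in(1,2)$ it plays the same role for harmonizable symmetric $p$-stable fields.

We call $S$ \emph{stable at $x$} if $d_p(\cdot\,;S,x)$ is continuous on $\cM$, and \emph{stable} if it is stable at every $x\in G$. These notions turn out not to depend on $p$, cf.~Lemma \ref{l2.2}. In the notation of \cite{FK}, stability at $0$ means that relation (R1) holds for every norm convergent sequence of measures.

One half of stability always holds. This is due to Yu.~A.~Rozanov \cite{Ro} for $G=\R$ and $p=2$; see \cite[Thm.~3.1]{FK} for the general case.

\begin{theorem}\label{t1.1}
If $\lim\|\mu_n-\mu\|=0$, then $\limsup d_p(\mu_n;S,x)\le d_p(\mu;S,x)$.
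\end{theorem}

The other half has been studied for particular observation sets. It fails for interpolation of one missing value and for prediction from the whole past \cite[Sections 3 and 5]{FK}. It holds for finite sets \cite[Cor.~6.3]{FK}. For $p=2$ it also holds for a coset of a closed subgroup with countable annihilator, and for certain finite enlargements of such a coset \cite[Thm.~7.8, Cor.~7.9]{FK}. Further work on stability of prediction includes \cite{Mo,Sh,SB}. Our main result treats all subsets of $\Z^r$.

\begin{theorem}\label{t1.2}
A set $S\subseteq\Z^r$ is stable if and only if
\begin{equation}\label{e1.1}
 S=\bigcup_{i=1}^n(x_i+H_i),\qquad H_1\supseteq H_2\supseteq\dots\supseteq H_n,
\end{equation}
for some $n\ge0$, points $x_i$ and subgroups $H_i$.
\end{theorem}

In $\Z^2$, for example, one may observe a doubly periodic set, finitely many parallel rows, and finitely many further points. A row together with a column is not stable, although each of them is. So for $r\ge2$ the stable sets are not closed under unions.

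Most of the structure is forced by the error at a single point.

\begin{theorem}\label{t1.3}
If $S\subseteq\Z^r$ is stable at one point outside $S$, then $S$ is a finite union of cosets of subgroups. If $r=1$, then $S$ is consequently stable.
\end{theorem}

Frank and Klotz suggest that stability speaks for predicting a time series from finitely many observations. If only the past can be observed, no other choice is stable. This also holds in continuous time, the setting of \cite{Ro}.

\begin{theorem}\label{t1.4}
Let $G=\Z$ or $G=\R$, and let $S\subseteq(-\infty,0)$ be a closed subset of $G$. Then $S$ is stable at $0$ if and only if it is finite.
\end{theorem}

We stress that only the error is required to be continuous. Under norm convergence of the measures, convergence of the predictors implies convergence of the errors, but not conversely \cite[Section 3]{FK}. Continuity of the error is so weak a requirement that spectral densities do not suffice to test it.

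\begin{theorem}\label{t1.5}
For $J\subseteq\N_0$ let $S_J:=\{0\}\cup\{2^jn:j\in J,\ n\in\Z\text{ odd}\}$. For every $x\in\Z$, the function $d_p(\cdot\,;S_J,x)$ is continuous at every absolutely continuous $\mu\in\cM$. If $J$ and $\N_0\setminus J$ are infinite, then $S_J$ is stable at no point outside $S_J$.
\end{theorem}

The restriction $p\ge1$ is needed, since for $0<p<1$ the error for $S=\Z\setminus\{0\}$ vanishes identically, cf.~\cite[Section 4]{FK}. We do not classify the two-sided stable subsets of $\R$. Nor do we decide, for $r\ge2$, which finite unions of cosets are stable at one given point.

In Section 2 we express stability through the closure of $\cT(S)$ under convergence in measure. This connects the problem with Menshov spectra \cite{KO}, where $\cT(S)$ is dense in Lebesgue measure, and with Godefroy's nicely placed sets \cite{Go}, where the unit ball of $L^1_S$ is closed in Haar measure. Here all measures have to be considered. Section 3 proves that the sets (\ref{e1.1}) are stable in every second countable LCA group.

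Sections 4--7 prove necessity. In Section 4 a controlled planar random walk produces approximations of the function $1$, and sumset estimates show that this rules out sparse sets. In Section 5 we use Deuber's partition theorem to show that a set which omits $0$ and is stable at $0$ misses a lattice. Section 6 rules out infinite accumulations of periodic pieces by two constructions, one with a Riesz product and one modelled on the reciprocal of a Brownian motion. Section 7 derives the chain condition.

The last two sections contain the proofs of Theorems \ref{t1.4} and \ref{t1.5}.

%=============================================%

\section{Closure in measure}

For a complex measure $\sigma$ on $\Gamma$ put $\hat\sigma(x):=\int e_x\,d\sigma$. Let $\cN(S)$ be the space of all $\sigma$ with $\hat\sigma=0$ on $S$. For $\mu\in\cM$ put
\[
 \|f\|_{\mu,0}:=\int\min(1,|f|)\,d\mu .
\]
We write $[S]_{\mu,0}$ for the closure of $\cT(S)$ under convergence in $\mu$-measure, and $[S]_{\mu,2}$ for its closure in $L^2(\mu)$. If $\Gamma$ is compact, $\lambda$ is its normalized Haar measure.

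\begin{lemma}\label{l2.1}
The function $d_p(\cdot\,;S,x)$ is continuous at $\mu$ if and only if
\begin{equation}\label{e2.1}
 d_p(\mu;S,x)=\inf\Big\{\int|e_x-\psi|^p\,d\mu:\psi\in[S]_{\mu,0}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi\in[S]_{\mu,0}$. By Egorov's theorem there are sets $A_n$ with $\mu(\Gamma\setminus A_n)\to0$ on each of which $\psi$ is a uniform limit of elements of $\cT(S)$. Then $1_{A_n}\mu\to\mu$ and $d_p(1_{A_n}\mu;S,x)\le\int|e_x-\psi|^p\,d\mu$. So continuity implies (\ref{e2.1}).

Suppose that continuity fails. By Theorem \ref{t1.1} there are $c<d_p(\mu;S,x)$, measures $\mu_n$ with $\sum\|\mu_n-\mu\|<\infty$, and $\tau_n\in\cT(S)$ with $\int|e_x-\tau_n|^p\,d\mu_n\le c$. Write $\mu_n\wedge\mu=w_n\mu$ and $v_n:=\inf_{k\ge n}w_k$. Then $v_n\uparrow1$ $\mu$-a.e., and
\[
 \int|e_x-\tau_k|^pv_n\,d\mu\le c,\qquad k\ge n .
\]
The sequence $(\tau_k)$ is bounded in each $L^1(v_n\mu)$. Hence it is bounded in $L^1(v\mu)$, where $v=\sum\eps_nv_n$ with sufficiently small $\eps_n>0$, and $v>0$ a.e. By Koml\'os' theorem \cite{Ko}, the Ces\`aro means of a subsequence converge a.e. Their limit $\psi$ belongs to $[S]_{\mu,0}$ and is not affected by omitting finitely many terms. Convexity and Fatou's lemma give $\int|e_x-\psi|^pv_n\,d\mu\le c$ for all $n$. Thus (\ref{e2.1}) fails.
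\end{proof}

\begin{lemma}\label{l2.2}
The set $S$ is stable at $x$ if and only if
\begin{equation}\label{e2.2}
 |\hat\sigma(x)|\le\int|e_x-\psi|\,d|\sigma|\qquad\text{for all }\sigma\in\cN(S),\ \psi\in[S]_{|\sigma|,0}.
\end{equation}
For continuity at a given $\mu$ it suffices that (\ref{e2.2}) holds for $\sigma\ll\mu$.
\end{lemma}

\begin{proof}
Let $p'$ be the conjugate exponent. By the Hahn--Banach theorem there is $g$ in the unit ball of $L^{p'}(\mu)$ such that $\sigma:=g\mu\in\cN(S)$ and $\hat\sigma(x)=d_p(\mu;S,x)^{1/p}$. Now (\ref{e2.2}) and H\"older's inequality give (\ref{e2.1}).

Conversely, let $\sigma$ and $\psi$ violate (\ref{e2.2}). Put $u:=|e_x-\psi|+\eps$, with $\eps>0$ so small that $I:=\int u\,d|\sigma|<|\hat\sigma(x)|$. For $\mu:=u^{1-p}|\sigma|$ we have $\psi\in[S]_{\mu,0}$ and $\int|e_x-\psi|^p\,d\mu\le I$. On the other hand, for $\tau\in\cT(S)$,
\[
 |\hat\sigma(x)|\le\int|e_x-\tau|\,d|\sigma|\le\Big(\int|e_x-\tau|^p\,d\mu\Big)^{1/p}I^{1-1/p}.
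\]
Hence $d_p(\mu;S,x)>I$, and (\ref{e2.1}) fails.
\end{proof}

Thus stability does not depend on $p$, and we may work with $p=2$. Consider the condition
\begin{equation}\label{e2.3}
 [S]_{\mu,0}\cap L^2(\mu)=[S]_{\mu,2}.
\end{equation}

\begin{lemma}\label{l2.3}
{\rm(i)} The set $S$ is stable if and only if (\ref{e2.3}) holds for all $\mu\in\cM$, and if and only if
\begin{equation}\label{e2.4}
 \int\psi\,d\sigma=0\qquad\text{for all }\sigma\in\cN(S),\ \psi\in[S]_{|\sigma|,0}\cap L^1(|\sigma|).
\end{equation}

{\rm(ii)} If $S$ is stable at $0$, then (\ref{e2.3}) holds for all $\mu\in\cM\cap\cN(S)$.
\end{lemma}

\begin{proof}
Denote the left and right sides of (\ref{e2.3}) by $W$ and $V$. Both are closed subspaces of $L^2(\mu)$. Let $f\in W\ominus V$.

(i) If $S$ is stable, Lemma \ref{l2.1} shows that every $e_x$ has the same projection onto $V$ as onto $W$. So $f\perp e_x$ for all $x$, and $f=0$. Next, assume (\ref{e2.3}) for all $\mu$. Given $\sigma$ and $\psi$ as in (\ref{e2.4}), put $\mu:=(1+|\psi|)^{-1}|\sigma|$. Then $\psi$ and $d\sigma/d\mu$ belong to $L^2(\mu)$, and (\ref{e2.4}) follows. Finally, (\ref{e2.4}) implies (\ref{e2.2}) for all $x$.

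(ii) Let $v$ be a real Borel function with $|v|\le1$, and let $0<\eps<1$. The spaces $V$ and $W$ do not change if $\mu$ is replaced by $(1+\eps v)\mu$. Let $R_\eps\in1+V$ be the element of least norm for this measure. By Lemma \ref{l2.1}, $\int R_\eps\bar f(1+\eps v)\,d\mu=0$.

In $L^2(\mu)$ we have $1\perp V$, hence $1\perp W$ by the same lemma. So $\int R_\eps\bar f\,d\mu=0$, and therefore $\int R_\eps\bar fv\,d\mu=0$. Moreover, $\int|R_\eps|^2d\mu\le\frac{1+\eps}{1-\eps}\mu(\Gamma)$ and $R_\eps-1\perp1$. Thus $R_\eps\to1$ in $L^2(\mu)$ as $\eps\to0$. We get $\int\bar fv\,d\mu=0$ for all $v$, so $f=0$.
\end{proof}

If $H$ is a subgroup of $G$, the subsets $(S-a)\cap H$ of $H$, $a\in G$, are called the \emph{$H$-sections} of $S$.

\begin{lemma}\label{l2.4}
Let $G$ be discrete, $H$ a subgroup, and $S$ stable at $0$.

{\rm(i)} The set $S\cap H$ is stable at $0$ in $H$, and the image of $S$ is stable at $0$ in $G/H$.

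{\rm(ii)} If $S$ is stable, or if $S\cap H=\emptyset$, then all $H$-sections of $S$ are stable in $H$.
\end{lemma}

\begin{proof}
For the assertion on $G/H$, restrict attention to measures on the annihilator $H^\perp$. A measure $\mu$ on $\Gamma/H^\perp$ lifts isometrically to an $H^\perp$-invariant measure $\tilde\mu$ on $\Gamma$, whose transform vanishes off $H$. Characters from different cosets of $H$ are orthogonal in $L^2(\tilde\mu)$. Hence $d_2(\tilde\mu;S,0)=d_2(\mu;S\cap H,0)$. This proves (i) and, by translation, the first case of (ii).

If $S\cap H=\emptyset$, then $\tilde\mu\in\cN(S)$. Let $S_a:=(S-a)\cap H$ and $\psi\in[S_a]_{\mu,0}\cap L^2(\mu)$. By Lemma \ref{l2.3}(ii), $e_a\psi\in[S]_{\tilde\mu,2}$. Projecting onto $[a+H]_{\tilde\mu,2}$ gives $\psi\in[S_a]_{\mu,2}$. Now apply Lemma \ref{l2.3}(i).
\end{proof}

%=============================================%

\section{Cosets of nested subgroups}

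The closedness argument below is borrowed from the theory of arbitrage, cf.~\cite{KS}. It uses the following fact from that paper. If $(a_k)$ is a sequence of measurable functions with $\liminf|a_k|<\infty$, then there are measurable indices $k(n)\to\infty$ such that $a_{k(n)}$ converges pointwise.

\begin{theorem}\label{t3.1}
In a second countable LCA group, every set of the form (\ref{e1.1}) is stable.
\end{theorem}

\begin{proof}
Fix $\mu\in\cM$. Let $\Sigma_i$ be the $\sigma$-algebra generated by the $e_h$, $h\in H_i$. These $\sigma$-algebras decrease, and $\cT(H_i)$ is dense in $L^2(\Sigma_i,\mu)$. Put $W_0:=\{0\}$ and
\[
 W_i:=\Big\{\sum_{j\le i}a_je_{x_j}:a_j\text{ is $\Sigma_j$-measurable}\Big\}.
\]
We show by induction that $W_i$ is closed in measure and that $W_i\cap L^2(\mu)\subseteq[S]_{\mu,2}$. Since $\cT(S)\subseteq W_n$, this gives (\ref{e2.3}). Write $e:=e_{x_i}$. The closed space $W_{i-1}$ is invariant under multiplication by $\Sigma_i$-measurable functions. Hence it is also invariant under gluing along countable $\Sigma_i$-measurable partitions.

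Let $f_k+a_ke\to\psi$ a.e., where $f_k\in W_{i-1}$ and $a_k$ is $\Sigma_i$-measurable. On $A:=\{\liminf|a_k|<\infty\}$ choose $\Sigma_i$-measurable indices along which $a_k$ tends to a limit $a$. Along these indices $1_Af_k$ tends to $1_A(\psi-ae)$. This function therefore lies in $W_{i-1}$, and $1_A\psi\in W_i$. On $B:=\Gamma\setminus A$ we have $f_k/a_k\to-e$. Hence $1_Be\in W_{i-1}$, and consequently $1_B\psi\in W_{i-1}$. Thus $W_i$ is closed.

Now let $\psi=f+ae\in W_i\cap L^2(\mu)$ and $A_k:=\{|a|\le k\}$. Then $1_{A_k}ae\in[S]_{\mu,2}$ and $1_{A_k}f\in W_{i-1}\cap L^2(\mu)$. So $1_{A_k}\psi\in[S]_{\mu,2}$, and we let $k\to\infty$.
\end{proof}

%=============================================%

\section{Flags and dispersed sets}

In this section $G=\Z^r$ or $G=\R$. Integrals over the unit circle $\T$ refer to normalized arc length, and $F_K$ is the Fej\'er kernel of degree $K$ on $\T$.

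We shall steer a planar random walk towards the origin by choosing the lengths of its steps. Define $u_0(z):=\min(1,|z|)$ for $z\in\mathbb C$, and
\[
 M_n(z,a):=\int_\T u_n(z+a\omega)\,d\omega,\qquad u_{n+1}(z):=\min_{0\le a\le2}M_n(z,a).
\]
The functions $u_n$ are $1$-Lipschitz and decrease to a limit $u$ with $0\le u\le1$. This limit satisfies the submean inequality on all circles of radius at most $2$. A bounded subharmonic function on $\mathbb C$ is constant, and $u(0)=0$. Hence
\begin{equation}\label{e4.1}
 \lim u_n(1)=0 .
\end{equation}

\begin{definition}\label{d4.1}
The \emph{$m$-flag} generated by $y_1,\dots,y_m\in G$ is the set
\[
 \{y_i+k_1y_1+\dots+k_{i-1}y_{i-1}:1\le i\le m,\ k_j\in\Z,\ |k_j|\le m\}.
\]
\end{definition}

Flags are Deuber's $(m,p,c)$-sets with $c=1$. By his theorem \cite{De}, for every $m$ and every colouring of $\N$ with finitely many colours, some colour class contains an $m$-flag. The next lemma is related to the block constructions of \cite{KO}. What matters here is that it holds for all measures at once.

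\begin{lemma}\label{l4.2}
For every $\eps>0$ there are $m$ and $B$ with the following property. For every probability measure $\mu$ on $\Gamma$ and every $m$-flag $D$, there is $\tau=\sum_{y\in D}c_ye_y$ with $\sum|c_y|\le B$ and $\|1-\tau\|_{\mu,0}<\eps$.
\end{lemma}

\begin{proof}
Choose $n$ with $u_n(1)<\eps$, and let $a_k(z)$ be the least minimizer in the definition of $u_{k+1}(z)$. On $\T^n$, with coordinates $\omega_i$, put
\[
 R_0:=1,\qquad R_i:=R_{i-1}+a_{n-i}(R_{i-1})\,\omega_i .
\]
Successive integration gives $\int u_0(R_n)\,d\omega=u_n(1)$. The coefficient of $\omega_i$ is a bounded Borel function of $\omega_1,\dots,\omega_{i-1}$. Approximating these coefficients in $L^1$, we obtain a trigonometric polynomial $Q=\sum_i\omega_iQ_i(\omega_1,\dots,\omega_{i-1})$ with $\int u_0(1-Q)\,d\omega<\eps$.

Let $m\ge n$ exceed the degree of $Q$, and let $B$ be the sum of the moduli of its coefficients. If $y_1,\dots,y_m$ generate $D$, then $\tau_\omega:=Q(\omega_1e_{y_1},\dots,\omega_ne_{y_n})$ lies in $\cT(D)$. The mean of $\|1-\tau_\omega\|_{\mu,0}$ over $\omega\in\T^n$ equals $\int u_0(1-Q)\,d\omega$. So some $\tau_\omega$ is as required.
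\end{proof}

Let $S$ be closed and $0\notin S$. Denote by $\cP(S)$ the set of probability measures in $\cN(S)$, with the topology of convergence on bounded continuous functions. It is non-empty and completely metrizable. Call $\rho$ \emph{band-limited} if $\hat\rho$ has compact support. Such measures have bounded densities, and convolution with Fej\'er kernels shows that they are dense in $\cP(S)$. The sets
\[
 \cO_\eps(S):=\{\rho\in\cP(S):\|1-\tau\|_{\rho,0}<\eps\text{ for some }\tau\in\cT(S)\}
\]
are open. Baire's theorem and Lemma \ref{l2.2} give the following criterion.

\begin{lemma}\label{l4.3}
If all $\cO_\eps(S)$ are dense, then $1\in[S]_{\rho,0}$ for a residual set of $\rho\in\cP(S)$. If there is even one such $\rho$, then $S$ is not stable at $0$.
\end{lemma}

We shall repeatedly use a consequence of the Riemann--Lebesgue lemma. If $\rho$ is absolutely continuous and $\Psi$ is bounded and continuous on $\Gamma\times\T$, then
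\begin{equation}\label{e4.2}
 \lim_{|h|\to\infty}\int\Psi(t,e_h(t))\,d\rho(t)=\iint\Psi(t,\zeta)\,d\zeta\,d\rho(t).
\end{equation}

\begin{definition}\label{d4.4}
A non-empty set $S$ is \emph{dispersed} if for every $C$ there are $s,s'\in S$ such that $\dist(k(s'-s),S)>C$ for all integers $k$ with $0<|k|\le C$.
\end{definition}

This property is invariant under translation. Note that $|s'-s|\to\infty$ as $C\to\infty$.

\begin{proposition}\label{p4.5}
If $S$ is closed and dispersed and $0\notin S$, then all $\cO_\eps(S)$ are dense. In particular, $S$ is not stable at $0$.
\end{proposition}

\begin{proof}
Let $\rho\in\cP(S)$ be band-limited, $R\in1+\cT(S)$, $n\ge0$ and $\eta>0$. We shall find a band-limited $\rho'\in\cP(S)$, arbitrarily close to $\rho$, and $R'\in1+\cT(S)$ with
\begin{equation}\label{e4.3}
 \int u_n(R')\,d\rho'<\int u_{n+1}(R)\,d\rho+\eta .
\end{equation}
In view of (\ref{e4.1}), the assertion follows by starting from $R=1$ with a large $n$ and iterating down to $n=0$.

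The function $\Psi(t,\zeta):=M_n(R(t),|1-\zeta|)$ is $1$-Lipschitz in $\zeta\in\T$, and its minimum over $\zeta$ is $u_{n+1}(R(t))$. So there are a finite Borel partition $(B_i)$ of $\Gamma$ and points $\zeta_i\in\T$ with $\Psi(t,\zeta_i)<u_{n+1}(R(t))+\eta/2$ on $B_i$. Approximate the $1_{B_i}$ in $L^1(\rho)$ by non-negative trigonometric polynomials $\chi_i$ with $\sum\chi_i=1$. These can be obtained as Fej\'er means of a continuous partition of unity, taken periodic with a large period if $\Gamma=\R$. If the approximation is close and $K$ is large, then
\[
 \kappa(t,\zeta):=\sum_i\chi_i(t)F_K(\zeta\bar\zeta_i)\quad\text{satisfies}\quad
 \iint\Psi\kappa\,d\zeta\,d\rho<\int u_{n+1}(R)\,d\rho+\eta .
\]

Put $d\rho_h:=\kappa(t,e_h(t))\,d\rho$. Since $\int\kappa\,d\zeta=1$, the function $\hat\rho_h-\hat\rho$ is supported within a distance $C$ of $\{kh:0<|k|\le K\}$, where $C$ does not depend on $h$. As $S$ is dispersed, there are arbitrarily large $h=s'-s$ with $\rho_h\in\cP(S)$. By (\ref{e4.2}), $\rho_h\to\rho$, and for large $h$ the integral $\int\Psi(t,e_h(t))\,d\rho_h$ is less than the right side of (\ref{e4.3}). This integral is the mean over $\omega\in\T$ of
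\[
 \int u_n\big(R+\omega(e_s-e_{s'})\big)\,d\rho_h .
\]
So (\ref{e4.3}) holds with $\rho'=\rho_h$ and $R'=R+\omega(e_s-e_{s'})$ for some $\omega$.
\end{proof}

Sets which are not dispersed have additive structure. We need two known results. The Pl\"unnecke--Ruzsa inequality \cite[Section 6.5]{TV} states that a finite set with $|A-A|\le K|A|$ satisfies $|iA-jA|\le K^{i+j}|A|$, where $iA$ is the $i$-fold sumset. Schreiber's theorem, cf.~\cite[Thm.~2.2]{Fi}, concerns infinite sets $T\subseteq\Z^r$ with $T-T\subseteq T+E$ for a finite set $E$. It states that such a set lies at finite Hausdorff distance from a linear subspace of $\R^r$.

\begin{lemma}\label{l4.6}
Let $S\subseteq\Z^r$, $r\ge1$. Suppose that $S$ is not dispersed and that no non-zero linear functional on $\R^r$ is bounded on $S$. Then there is $C\in\N$ such that
\begin{equation}\label{e4.4}
 \Z^r=\bigcup_{0<|k|\le C}\ \bigcup_{|f|\le C}\{y:ky+f\in S\}.
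\end{equation}
In particular, $S$ has positive upper density.
\end{lemma}

\begin{proof}
There is $C_0$ such that every $h\in T:=S-S$ has a multiple $kh$, $0<|k|\le C_0$, within distance $C_0$ of $S$. Put $A_n:=S\cap[-n,n]^r$. Counting gives
\[
 |A_n-A_n|\le C_2|A_{C_1n}|
\]
with integers $C_1,C_2\ge2$ independent of $n$. Since $|A_n|=O(n^r)$, we have $|A_{C_1n}|\le C_1^{r+1}|A_n|$ for infinitely many $n$. For these $n$ the Pl\"unnecke--Ruzsa inequality gives $|3A_n-2A_n|\le C_3|A_n|$ with a fixed integer $C_3$.

Any $C_3+1$ points $y_i\in T-T$ lie in $2A_n-2A_n$ for one of these $n$. Two of the sets $y_i+A_n$ then meet, so $y_i-y_j\in T$ for some $i\ne j$. Hence a maximal set $E\subseteq T-T$ whose non-zero differences avoid $T$ is finite, and $T-T\subseteq T+E$. The subspace in Schreiber's theorem must be $\R^r$, by the assumption on functionals. So every point of $\Z^r$ is within a bounded distance of $T$, and (\ref{e4.4}) follows.
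\end{proof}

\begin{example}\label{x4.7}
By Lemma \ref{l4.6}, every infinite set $S\subseteq\Z\setminus\{0\}$ of density zero is dispersed. Examples are the positive squares and the primes. Choose $\rho\in\cP(S)$ with $1\in[S]_{\rho,0}$. Then $d_p(\rho;S,0)=1$, so the observations are useless for predicting the value at $0$. By Egorov's theorem, deleting an arbitrarily small part of $\rho$ makes the error equal to $0$.
\end{example}

%=============================================%

\section{Separation by a lattice}

For $G=\Z^r$, a \emph{cell} is a coset of a subgroup $qG$, $q\in\N$. The cells form a basis of the profinite topology of $G$. The completion of $G$ in this topology is a compact group $\overline G$.

\begin{theorem}\label{t5.1}
If $S\subseteq\Z^r\setminus\{0\}$ is stable at $0$, then $S\cap q\Z^r=\emptyset$ for some $q\in\N$. Consequently, stable sets are closed in the profinite topology.
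\end{theorem}

The proof uses the following supply of gaps.

\begin{lemma}\label{l5.2}
Let $S\subseteq\Z\setminus\{0\}$ be stable at $0$, let $E\subseteq\Z\setminus S$ be finite, and let $K,q\in\N$. Then there is $h\in q\N$ such that $f+kh\notin S$ for all $f\in E$ and $|k|\le K$.
\end{lemma}

\begin{proof}
Lemma \ref{l2.3}(ii) with $\mu=\lambda$ shows that $e_f\notin[S]_{\lambda,0}$ for $f\in E$. By Lemma \ref{l4.2} there is therefore $m$ such that no $S-f$, $f\in E$, contains an $m$-flag. If the assertion were false, we could colour each $n\in\N$ by a pair $(f,k)$ with $f+kqn\in S$. For a monochromatic $m$-flag $D$, the $m$-flag $kqD$ would lie in $S-f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5.1}]
First let $r=1$, and suppose that $S$ meets every $q\Z$. Then $S\cap q\Z$ is infinite, and it is stable at $0$ in $q\Z$. By Proposition \ref{p4.5} and Lemma \ref{l4.6} it has positive upper density. Fix $\eps>0$ and take $m$ from Lemma \ref{l4.2}. We show that $\cO_{3\eps}(S)$ is dense, which contradicts Lemma \ref{l4.3}.

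\emph{Step 1. There are $\delta\in(0,1)$ and $q_0\in\N$ such that for every $h\in q_0\N$ some $m$-flag $D\subseteq\Z$ satisfies}
\begin{equation}\label{e5.1}
 \limsup_{n\to\infty}\frac1{2n}\,\#\{k:|k|\le n,\ y+kh\in S\}\ge\delta,\qquad y\in D .
\end{equation}

For each $q$, the measures $(2n+1)^{-1}\sum_{s\in S,|s|\le n}\delta_s$ on $\overline\Z$ have a cluster point $\nu_q$ with $\nu_q(q\overline\Z)>0$. Each $\nu_q$ is dominated by Haar measure. So $\sum_q2^{-q}\nu_q$ has a density $\varphi$ with $0\le\varphi\le1$, and $\int_U\varphi>0$ for every open subgroup $U$. Let $\varphi_h(y)$ be the mean of $\varphi$ over $y+h\overline\Z$. For $y\in\Z$ it is at most the left side of (\ref{e5.1}).

Let $\mathcal L_i$ be the set of linear forms $y_i+\sum_{j<i}k_jy_j$ with $|k_j|\le m$. We claim that
\[
 I_n(U):=\int_{U^n}\prod_{i\le n}\prod_{L\in\mathcal L_i}\varphi(L(y))\,dy>0
\]
for $n\le m$ and all open subgroups $U$. This is clear for $n=1$. The integral $\int_U\prod_{L\in\mathcal L_n}\varphi(L(y))\,dy_n$ is continuous in $(y_1,\dots,y_{n-1})$, by continuity of translation in $L^1$, and it is positive at the origin. So it is at least some $c>0$ on $(U')^{n-1}$, for an open subgroup $U'\subseteq U$. Thus $I_n(U)\ge c\,I_{n-1}(U')$, and the claim follows by induction.

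Put $\delta:=I_m(\overline\Z)/2$. Every form $L$ maps Haar measure to Haar measure. Moreover, for suitable $q_0$ the norm $\|\varphi_h-\varphi\|_1$ is as small as we please for all $h\in q_0\N$. For these $h$, the integral $I_m(\overline\Z)$ remains larger than $\delta$ when $\varphi$ is replaced by $\varphi_h$. The new integrand is locally constant, so it exceeds $\delta$ at a point of $\Z^m$. There each of its factors exceeds $\delta$, which proves (\ref{e5.1}).

\emph{Step 2. Under (\ref{e5.1}), each $e_y$, $y\in D$, is a uniform limit of elements of $\cT(S)$ on $A_h:=\{t:|\arg e_h(t)|\le\delta/2\}$.}

By Jensen's formula, the Fourier transform of a non-zero measure on $[-\delta/2,\delta/2]$ has at most ${\rm e}\delta n/2+O(\log n)$ zeros in $[-n,n]$. Since ${\rm e}/2<2$, it cannot vanish on $\{k:y+kh\in S\}$. So the exponentials ${\rm e}^{{\rm i}k\theta}$ with these $k$ approximate $1$ uniformly on $[-\delta/2,\delta/2]$. Substitute ${\rm e}^{{\rm i}\theta}=e_h$ and multiply by $e_y$.

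\emph{Step 3. Density.} Let $\rho\in\cP(S)$ be band-limited. Its density is bounded, so we can choose $K$ such that $\rho_h:=F_K(e_h)\rho$ gives mass less than $\eps$ to $\Gamma\setminus A_h$ for all $h\in\N$. Apply Lemma \ref{l5.2} with $E$ the support of $\hat\rho$. It gives arbitrarily large $h\in q_0\N$ with $\rho_h\in\cP(S)$, and $\rho_h\to\rho$ by (\ref{e4.2}). For such an $h$, take $D$ from Step 1 and $\tau\in\cT(D)$ with $\|1-\tau\|_{\rho_h,0}<\eps$. By Step 2, $\tau$ is within $\eps$ of an element of $\cT(S)$ on $A_h$. Hence $\rho_h\in\cO_{3\eps}(S)$. This settles $r=1$.

For $r\ge2$ we use induction and Lemma \ref{l2.4}(i). By the case $r=1$, some infinite cyclic subgroup $H$ misses $S$. The image of $S$ in $\Z^r/H$ omits $0$ and is stable at $0$. This quotient has a subgroup of finite index isomorphic to $\Z^{r-1}$. By induction, a subgroup of finite index misses the image of $S$. Its preimage misses $S$ and contains some $q\Z^r$.
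\end{proof}

%=============================================%

\section{Accumulation of periodic observations}

Let $S\subseteq G=\Z^r$ be stable. Call a cell \emph{full} if it is contained in $S$, and \emph{empty} if it misses $S$. By Theorem \ref{t5.1}, a cell which is not full contains an empty cell. Call a cell \emph{mixed} if it contains both a full and an empty cell.

\begin{proposition}\label{p6.1}
There is $q\in\N$ such that no coset of $qG$ is mixed.
\end{proposition}

We first construct a lacunary series whose tails are much larger than its individual terms. The reason such a series exists is that planar Brownian motion does not return to its starting point. For this fact and Donsker's theorem see \cite{MP}.

\begin{lemma}\label{l6.2}
There are numbers $\beta_j,\eta_j\in(0,1]$ with $\sum\beta_j^2<\infty$ and $\sum(\beta_j/\eta_j)^4<\infty$ which have the following property. If $b_j\in G$ and $|b_j|$ increases sufficiently fast, then $\lambda$-a.e.
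\[
 \Big|\sum_{i>j}\beta_ie_{-b_i}\Big|\ge\eta_j\qquad\text{for all but finitely many }j .
\]
\end{lemma}

\begin{proof}
Let $Z,Z'$ be independent complex Brownian motions starting at $0$, with ${\rm E}|Z_1|^2={\rm E}|Z'_1|^2=1$. Put $B_1:=1$ and $B_2:=1/2$. Given $B_k$ and $B_{k+1}$, choose $\delta_k\in(0,1]$ with
\[
 {\rm P}\Big(\min_{0\le t\le1}|B_kZ_t+B_{k+1}Z_1'|\le2\delta_k\Big)<2^{-k},
\]
and put $B_{k+2}:=\min(B_{k+1}/2,2^{-k}\delta_k)$. Divide $\N$ into consecutive blocks $I_k$ of lengths $n_k\ge2^k\delta_k^{-4}$. For $j\in I_k$ put $\beta_j:=B_k/\sqrt{n_k}$ and $\eta_j:=\delta_k$. Both required series converge.

Let $\omega_i$ be independent and uniformly distributed on $\T$. By Donsker's theorem we can take the $n_k$ so large that for every $k$ the event
\[
 \min_{j\in I_k}\Big|\sum_{i\in I_k\cup I_{k+1},\,i>j}\beta_i\omega_i\Big|\le2\delta_k
\]
has probability less than $2^{-k}$. This event is a closed subset of a finite-dimensional torus. So there is $N_k$ such that the same bound holds with $e_{-b_i}$ in place of $\omega_i$, provided that the $b_i$, $i\in I_k\cup I_{k+1}$, satisfy no non-trivial integer relation with coefficients bounded by $N_k$. Fast growth of $|b_j|$ ensures this for all $k$.

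By Chebyshev's inequality, the sum over the blocks beyond $I_{k+1}$ exceeds $\delta_k$ in modulus on a set of measure at most $2\cdot4^{-k}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p6.1}]
Suppose the contrary. All subgroups in this proof have the form $qG$. For $\xi\in\overline G$ we write $\xi+H$ for the coset of $H$ in $G$ determined by $\xi$. A cell containing a mixed cell is mixed. So by compactness there is $\xi\in\overline G$ such that all cells $\xi+H$ are mixed. We shall contradict (\ref{e2.4}).

\emph{Step 1. For every $\eps>0$ there is $H$ such that}
\begin{equation}\label{e6.1}
 \inf_{\tau\in\cT(S)}\|f-\tau\|_{\mu,0}\le M\eps+\mu(|f|>M)
\end{equation}
\emph{for all probability measures $\mu$, all $f\in[\xi+H]_{\mu,0}$ and all $M\ge1$.}

Take $m$ from Lemma \ref{l4.2}. Choose successively $G=G_0\supseteq G_1\supseteq\dots\supseteq G_m$ and $v_i\in G_{i-1}$ such that $\xi+v_i+G_i$ is full. Let $D$ be the $m$-flag generated by $v_m,\dots,v_1$, in this order, and let $H:=G_m$. Then $D\subseteq\bigcup_i(v_i+G_i)$, so $D+(\xi+H)\subseteq S$. Choose $\tau\in\cT(D)$ with $\|1-\tau\|_{\mu,0}<\eps$. Then $f\tau\in[S]_{\mu,0}$, and $\|f-f\tau\|_{\mu,0}$ is at most the right side of (\ref{e6.1}).

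\emph{Step 2. Reflection at $\xi$.} Given $H$, choose an empty cell $\xi+c+H'\subseteq\xi+H$. The reflected cell $\xi-c+H'$ is either full or contains an empty cell. After changing $c$ and shrinking $H'$, it is therefore full or empty. One of these alternatives occurs for infinitely many $H=n!\,G$, and hence for every $H$.

Take $\beta_j,\eta_j$ from Lemma \ref{l6.2}. We can now choose $H_1\supseteq H_2\supseteq\cdots$ and $c_j\in H_j$ such that
\begin{itemize}
\item[(a)] (\ref{e6.1}) holds for $H=H_{j+1}$ with $\eps=\eta_j/j$;
\item[(b)] all cells $\xi+c_j+H_{j+1}$ are empty;
\item[(c)] the cells $\xi-c_j+H_{j+1}$ are all empty or all full.
\end{itemize}
Choose $b_j\in\xi+c_j+H_{j+1}$ growing as Lemma \ref{l6.2} requires, with $|b_{j+1}|\ge3|b_j|>0$. Note that $b_i\in\xi+H_j$ for $i\ge j$.

\emph{Step 3. The reflected cells are empty.} On $\Gamma\times\T$ consider the characters $\chi_j(t,\zeta):=\bar\zeta e_{b_j}(t)$ and the Riesz product
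\[
 \Pi:=\prod_{j\ge1}(1+{\rm Re}\,\chi_j).
\]
We use the law of large numbers for Riesz products, cf.~\cite{Pe}. The $\chi_j$ have mean $1/2$ and are uncorrelated under $\Pi$. So for every $j$,
\[
 \frac2n\sum_{i=j}^{j+n-1}e_{b_i}(t)\longrightarrow\zeta\qquad\text{in }L^2(\Pi).
\]
Let $\mu$ be the marginal of $\Pi$ on $\Gamma$. It follows that $\zeta=\psi(t)$ $\Pi$-a.e., where $|\psi|=1$ and $\psi\in[\xi+H_j]_{\mu,0}$ for all $j$. By (a), $\psi\in[S]_{\mu,0}$.

Put $\sigma:=\bar\psi\mu$. If $\hat\sigma(x)=\int\bar\zeta e_x\,d\Pi$ is not zero, then $x$ is a finite sum $\sum k_ib_i$ with $k_i\in\{0,\pm1\}$ and $\sum k_i=1$. If $j$ is the least index with $k_j\ne0$, then $x$ lies in the empty cell $\xi+k_jc_j+H_{j+1}$. Hence $\sigma\in\cN(S)$. But $\int\psi\,d\sigma=1$, contrary to (\ref{e2.4}).

\emph{Step 4. The reflected cells are full.} In this case $2c_j\notin H_{j+1}$. We say that a measurable function has \emph{type} $a+H$ if it is the product of an $H^\perp$-invariant function and a character from the cell $a+H$. Such a function belongs to $[a+H]_{\lambda,0}$. Types add under multiplication, and the average over $H^\perp$ of a function of type $a+H\ne H$ vanishes. Put
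\[
 \gamma_j:=\sum_{i\ge j}\beta_ie_{-b_i},\qquad z_j:=\frac{\beta_je_{-b_j}}{\gamma_{j+1}},\qquad A_j:=\Big\{\sum_{i\ge j}|z_i|^4\le\frac12\Big\},
\]
where $|z_j|=\infty$ if $\gamma_{j+1}=0$. The function $\gamma_j$ has type $-\xi+H_j$, so $A_j$ is $H_{j+1}^\perp$-invariant. By Lemma \ref{l6.2}, the sets $A_j$ increase to a set of full measure. Let $w_j:=z_j$ on $A_j$ and $w_j:=0$ elsewhere. Then $w_j$ has type $-c_j+H_{j+1}$, and $\sum|w_j|^4\le1/2$. Define
\[
 g_j:=\sum_{i\ge j}1_{A_i}\beta_ie_{-b_i},\qquad P_j:=\prod_{i\ge j}(1-w_i^2).
\]

The $i$-th term of the series has type $-\xi-c_i+H_{i+1}$. These cells are disjoint, so the series converges in $L^2(\lambda)$. Its sum $g_j$ has type $-\xi+H_j$, and (b) gives $\sigma:=g_1\lambda\in\cN(S)$. On $A_j$ we have $g_{j+1}=\gamma_{j+1}$. Hence $g_j=(1+w_j)g_{j+1}$, and $g_j\ne0$ a.e.

Next consider the product. The average of $w_i^2$ over $H_{i+1}^\perp$ is zero, whereas $|w_i|$ and all $w_k$ with $k>i$ are $H_{i+1}^\perp$-invariant. Thus $\sum w_i^2$ is a convergent orthogonal series in $L^2(\lambda)$. Since $\log(1-w_i^2)=-w_i^2+O(|w_i|^4)$, the product converges in measure, and $P_j\to1$ in measure. Averaging successively over $H_2^\perp,H_3^\perp,\dots$ gives
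\[
 \int\prod_{i\le n}(1-w_i^2)\,d\lambda=1,\qquad\int\prod_{i\le n}\frac{|1-w_i^2|^2}{1+|w_i|^4}\,d\lambda=1 .
\]
By the second identity the partial products are bounded in $L^2(\lambda)$. By the first, $\int P_1\,d\lambda=1$.

Finally, put $\psi_j:=P_j/g_j$. This function has type $\xi+H_j$, and $\psi_j=(1-w_j)\psi_{j+1}$. So the type of $\psi_j-\psi_{j+1}$ is the full cell $\xi-c_j+H_{j+1}$. Therefore $\psi_1-\psi_{j+1}\in[S]_{\lambda,0}$ for all $j$. Lemma \ref{l6.2} gives $\lambda(|\psi_{j+1}|>2/\eta_j)\to0$. By (a) with $M=2/\eta_j$, the distance in measure from $\psi_{j+1}$ to $\cT(S)$ tends to zero. Hence $\psi_1\in[S]_{\lambda,0}$. But $\psi_1g_1=P_1$ is integrable with integral $1$, contrary to (\ref{e2.4}).
\end{proof}

\begin{theorem}\label{t6.3}
Every stable set $S\subseteq\Z^r$ is a finite union of cosets.
\end{theorem}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Take $q$ from Proposition \ref{p6.1}. Each $qG$-section of $S$ is stable, and it either equals $qG$ or contains no cell. So we may assume that $S$ is non-empty and contains no cell.

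By Proposition \ref{p4.5} and translation, $S$ is not dispersed. Relation (\ref{e4.4}) cannot hold, since the finitely many sets on its right side are closed and have empty interior in the profinite topology. By Lemma \ref{l4.6}, some linear functional $\ell\ne0$ is bounded on $S$. After a translation, $\ell\ge1$ on $S$.

Suppose that $\ell(S)$ is infinite. Let $\rho_0$ be a probability measure on $\R$ whose Fourier transform vanishes outside $(-1,1)$. Map $t\in\R$ to the character $x\mapsto{\rm e}^{{\rm i}t\ell(x)}$ of $G$, and let $\rho$ be the image of $\rho_0$. Then $\rho\in\cP(S)$. The set $\ell(S)$ has a finite accumulation point, so no non-zero entire function vanishes on it. Hence the functions ${\rm e}^{{\rm i}t\ell(s)}$, $s\in S$, are complete in $C[-T,T]$ for every $T$. Thus $1\in[S]_{\rho,0}$, contrary to Lemma \ref{l4.3}.

So $S$ lies in finitely many cosets of $H:=G\cap\ker\ell$. This group has rank less than $r$, and the induction hypothesis applies to the $H$-sections of $S$.
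\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.3}]
We may assume that the point is $0$. By Theorem \ref{t5.1}, $S$ misses some $qG$. Its $qG$-sections are stable by Lemma \ref{l2.4}(ii), and Theorem \ref{t6.3} applies to each of them. For $r=1$, passing to a common period puts a finite union of cosets into the form (\ref{e1.1}), so Theorem \ref{t3.1} applies.
\end{proof}

%=============================================%

\section{Finite unions of cosets}

Two cosets in incomparable directions form a dispersed set. This property may be lost when a larger coset is added. We shall remove the larger cosets by convolution with a finitely supported measure.

Let $H$ be a subgroup of $G=\Z^r$, and let $U\subseteq G$ be $H$-invariant and profinitely closed. A \emph{circuit} is a non-zero finitely supported measure $\nu\in\cN(U)$ on $H^\perp$ whose support is minimal among such measures. If $C$ is the support of a circuit $\nu$, then every element of $\cN(U)$ carried by $C$ is a multiple of $\nu$. Hence
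\begin{equation}\label{e7.1}
 \cT(U)|_C=\Big\{f\in\mathbb C^C:\int f\,d\nu=0\Big\}.
\end{equation}
By induction on the support, every finitely supported element of $\cN(U)$ on $H^\perp$ is a sum of circuits carried by its support. The next proof is the usual circuit elimination argument of matroid theory, cf.~\cite[Ch.~4]{Ox}.

\begin{lemma}\label{l7.1}
For $a,b\in G\setminus U$ there is a circuit $\nu$ with $\hat\nu(a)\hat\nu(b)\ne0$.
\end{lemma}

\begin{proof}
For some $q$, the coset $a+H+qG$ misses $U$. Its indicator function is the transform of a finitely supported measure on $H^\perp$. So there is a circuit $\nu_1$ with $\hat\nu_1(a)\ne0$, and likewise a circuit $\nu_2$ with $\hat\nu_2(b)\ne0$. After a translation in $H^\perp$, their supports $C_1$ and $C_2$ meet. Among all such intersecting pairs choose one for which $Y:=C_1\cup C_2$ has the fewest points.

If the lemma is false, then $\hat\nu_1(b)=\hat\nu_2(a)=0$. Choose $c\ne0$ such that $\nu_1+c\nu_2$ vanishes at a point $\gamma\in C_1\cap C_2$. Its transform is non-zero at $a$ and at $b$. So there are circuits $\nu_1',\nu_2'$ with $\hat\nu_1'(a)\hat\nu_2'(b)\ne0$ and supports $C_1',C_2'\subseteq Y\setminus\{\gamma\}$.

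By minimality of $C_1$, the set $C_1'$ is not contained in $C_1$, so it meets $C_2$. The choice of $Y$ gives $C_1'\cup C_2=Y$. Similarly $C_2'$ is not contained in $C_2$, so it meets $C_1'$. The pair $\nu_1',\nu_2'$ now contradicts the choice of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.2}]
Sufficiency is Theorem \ref{t3.1}. Let $S$ be stable. By Theorem \ref{t6.3} it is a finite union of cosets $x_i+H_i$. Let $L_i$ be the real span of $H_i$. After subdividing the cosets, we may assume that $H_i=L_i\cap qG$ with a common $q$. We may also assume that no coset is contained in another one. Suppose that the $L_i$ do not form a chain.

From the family of these subspaces remove the largest member, if there is one, and repeat this as long as possible. There remains a family $\mathcal L$ with at least two maximal members. Let $U$ be the union of the cosets belonging to the removed subspaces, and let $H$ be the smallest of their subgroups. If nothing was removed, put $U:=\emptyset$ and $H:=G$. The remaining cosets miss $U$, and their subgroups have infinite index in $H$.

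Let $a+H_1$ and $b+H_2$ be remaining cosets such that $L_1\ne L_2$ are maximal in $\mathcal L$. The coset $a+H$ is not contained in $S$. After a translation we have $0\in(a+H)\setminus S$. Take $\nu$ from Lemma \ref{l7.1}, with support $C$. Its transform is constant on cosets of $H$, and we normalize it by $\hat\nu(0)=\hat\nu(a)=1$. The set
\[
 S':=\{s\in S:\hat\nu(s)\ne0\}
\]
is a union of remaining cosets which includes $a+H_1$ and $b+H_2$.

No member of $\mathcal L$ contains $L_1+L_2$. So there are $v_1\in H_1$ and $v_2\in H_2$ such that $v_2-v_1$ lies in no member of $\mathcal L$. The pairs $a+nv_1$, $b+nv_2$ with $n\to\infty$ show that $S'$ is dispersed.

Next let $y\in G$ and $\eps>0$. Consider the open set of all $\rho\in\cP(S')$ with $\int|e_y-e_h|\,d\rho<\eps$ for some $h\in H$. It is dense. Indeed, choose $v\in H$ outside all members of $\mathcal L$, and let $\rho\in\cP(S')$ be band-limited. For fixed $K$ and large $n$, the measure $\rho_n:=F_K(e_{nv-y})\rho$ belongs to $\cP(S')$. By (\ref{e4.2}), $\rho_n\to\rho$ and
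\[
 \int|e_y-e_{nv}|\,d\rho_n\longrightarrow\int_\T|1-\zeta|F_K(\zeta)\,d\zeta ,
\]
which is small for large $K$. By Proposition \ref{p4.5} and Baire's theorem there is therefore $\rho\in\cP(S')$ such that $1\in[S']_{\rho,0}$ and $[H]_{\rho,0}$ contains all measurable functions.

Let $\tau=\sum c_se_s\in\cT(S')$, and put $\tilde\tau:=\sum c_s\hat\nu(s)^{-1}e_s$. For each $t\in\Gamma$, the function $\gamma\mapsto\tau(t)-\tilde\tau(t+\gamma)$ on $C$ has $\nu$-integral zero. Choose $y_i\in U$ such that the $e_{y_i}|_C$ form a basis of the space (\ref{e7.1}). Then there are continuous functions $f_i$ with
\[
 \tau(t)=\tilde\tau(t+\gamma)+\sum_if_i(t)e_{y_i}(t+\gamma),\qquad t\in\Gamma,\ \gamma\in C .
\]
Approximate $1$ by $\tau$ in $\rho$-measure, and then approximate each $f_i$ by some $\tau_i\in\cT(H)$. Since $\tau_i(t+\gamma)=\tau_i(t)$, the polynomial $\tilde\tau+\sum\tau_ie_{y_i}\in\cT(S)$ approximates $1$ in $|\nu|*\rho$-measure.

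Now $\sigma:=\nu*\rho$ belongs to $\cN(S)$, and we have shown that $1\in[S]_{|\sigma|,0}$. But $\hat\sigma(0)=1$, contrary to (\ref{e2.4}). Hence the $L_i$ form a chain, and so do the $H_i$.
\end{proof}

%=============================================%

\section{Observations in the past}

\begin{proof}[Proof of Theorem \ref{t1.4}]
Finite sets are stable by Theorem \ref{t3.1}. For $G=\Z$ the converse follows from Theorem \ref{t1.3}.

Let $G=\R$, and suppose that $S$ is infinite and stable at $0$. Choose a probability measure $\rho$ with $\hat\rho(x)=0$ for $|x|\ge\dist(0,S)$. Then $\rho\in\cP(S)$, and $e_x\perp\cT(S)$ in $L^2(\rho)$ for all $x\ge0$. By Lemma \ref{l2.3}(ii),
\begin{equation}\label{e8.1}
 e_x\notin[S]_{\rho,0}\qquad\text{for all }x\ge0 .
\end{equation}
If $S$ is bounded, it has an accumulation point. Then $\cT(S)$ is dense in every $C[-T,T]$, contrary to (\ref{e8.1}). So $S$ is unbounded.

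By Proposition \ref{p4.5}, $S$ is not dispersed. Neither is the set of integer parts of its elements. Lemma \ref{l4.6} gives $C\in\N$ such that every integer $y$ has a multiple $ky$, $0<|k|\le C$, within distance $C$ of $S$. If $y\ge N:=C+1$, then necessarily $k<0$. Taking $y=2Nn-N$, we find for each $n\in\N$ such a $k$ and a number $x$ with
\[
 2Nkn+x\in S,\qquad x\in I:=[1,CN+C].
\]

Given $\eps>0$, take $m$ and $B$ from Lemma \ref{l4.2}. Divide $I$ into finitely many intervals so short that $B\int|e_x-e_{x'}|\,d\rho<\eps$ whenever $x,x'$ lie in the same interval. Colour $n$ by $k$ and by the interval containing $x$. Let $D$ be a monochromatic $m$-flag, and let $x_\eps$ be a point of the corresponding interval.

Apply Lemma \ref{l4.2} to the flag $2NkD$ and multiply the resulting polynomial by $e_{x_\eps}$. Then move each frequency to the associated point of $S$. This gives $\tau\in\cT(S)$ with $\|e_{x_\eps}-\tau\|_{\rho,0}<2\eps$. A cluster point $x\in I$ of the $x_\eps$, as $\eps\to0$, violates (\ref{e8.1}).
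\end{proof}

%=============================================%

\section{Absolutely continuous spectra}

\begin{proof}[Proof of Theorem \ref{t1.5}]
If $J$ and its complement are infinite, then every $q\Z$ contains infinitely many points of $S_J$ and infinitely many points outside $S_J$. So $S_J$ is not a finite union of cosets, and the second assertion follows from Theorem \ref{t1.3}.

For the first assertion it suffices, by Lemma \ref{l2.2}, to prove (\ref{e2.4}) for $\sigma=g\lambda\in\cN(S_J)$. Let $E_j$ be the operator of averaging over $(2^j\Z)^\perp$, and put $g_j:=E_jg$. Then $g_j=g_{j+1}$ for $j\in J$. Since $0\in S_J$, we also have $\|g_j\|_1\to0$. If $\tau\in\cT(S_J)$, then $E_j\tau=E_{j+1}\tau$ for $j\notin J$. Induction gives
\[
 E_j(\tau g)=g_jE_j\tau,\qquad j\in\N_0 .
\]

Let $\psi\in[S_J]_{|\sigma|,0}\cap L^1(|\sigma|)$ and $f_j:=E_j(\psi g)$. There are $\tau_n\in\cT(S_J)$ with $\tau_ng\to\psi g$ $\lambda$-a.e., and then $g_jE_j\tau_n\to f_j$ $\lambda$-a.e. If $j\notin J$, it follows that $f_j=a_jg_j$ with a $(2^{j+1}\Z)^\perp$-invariant function $a_j$. For $M>0$ we claim that
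\[
 (|f_{j+1}|-M|g_{j+1}|)_+\le E_{j+1}\big[(|f_j|-M|g_j|)_+\big].
\]
For $j\in J$ this follows from $g_j=g_{j+1}$ by convexity. For $j\notin J$ the left side is $(|a_j|-M)_+|E_{j+1}g_j|$ and the right side is $(|a_j|-M)_+E_{j+1}|g_j|$. Integrating and iterating, we obtain
\[
 \Big|\int\psi\,d\sigma\Big|\le\|f_j\|_1\le\int(|\psi|-M)_+\,d|\sigma|+M\|g_j\|_1 .
\]
Let first $j\to\infty$ and then $M\to\infty$.
\end{proof}

%=============================================%

\begin{thebibliography}{99}

\bibitem{De} W.~Deuber, \emph{Partitionen und lineare Gleichungssysteme}, Math. Z. \textbf{133} (1973), 109--123.

\bibitem{Fi} A.~Fish, \emph{Extensions of Schreiber's theorem on discrete approximate subgroups in $\R^d$}, arXiv:1901.08055.

\bibitem{FK} M.~Frank and L.~Klotz, \emph{Stability of trigonometric approximation in $L^p$ and applications to prediction theory}, arXiv:2104.13132.

\bibitem{Go} G.~Godefroy, \emph{On Riesz subsets of abelian discrete groups}, Israel J. Math. \textbf{61} (1988), 301--331.

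\bibitem{KS} Yu.~Kabanov and Ch.~Stricker, \emph{A teachers' note on no-arbitrage criteria}, S\'eminaire de Probabilit\'es XXXV, Lecture Notes in Math. \textbf{1755}, Springer, 2001, 149--152.

\bibitem{Ko} J.~Koml\'os, \emph{A generalization of a problem of Steinhaus}, Acta Math. Acad. Sci. Hungar. \textbf{18} (1967), 217--229.

\bibitem{KO} G.~Kozma and A.~Olevski\u{\i}, \emph{Menshov representation spectra}, J. Anal. Math. \textbf{84} (2001), 361--393.

\bibitem{Mo} G.~M.~Molchan, \emph{Stability in a problem of linear prediction of stationary processes}, Izv. Vyssh. Uchebn. Zaved. Mat. (1982), no.~1, 42--52.

\bibitem{MP} P.~M\"orters and Y.~Peres, \emph{Brownian Motion}, Cambridge University Press, 2010.

\bibitem{Ox} J.~Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.

\bibitem{Pe} J.~Peyri\`ere, \emph{\'Etude de quelques propri\'et\'es des produits de Riesz}, Ann. Inst. Fourier \textbf{25} (1975), no.~2, 127--169.

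\bibitem{Ro} Yu.~A.~Rozanov, \emph{On the stability of solutions to linear problems for stationary processes}, Theory Probab. Appl. \textbf{9} (1964), 477--479.

\bibitem{Sh} S.~Ya.~Shatskikh, \emph{The stability of the solution of the linear prediction problem for stationary processes with discrete parameter}, Soviet Math. (Iz. VUZ) \textbf{19} (1975), no.~1, 60--68.

\bibitem{SB} V.~N.~Solev and Ch.~Bulot, \emph{Prediction problems and Hunt--Muckenhoupt--Wheeden condition}, J. Math. Sci. (New York) \textbf{109} (2002), 2079--2087.

\bibitem{TV} T.~Tao and V.~Vu, \emph{Additive Combinatorics}, Cambridge University Press, 2006.

\end{thebibliography}

\end{document}
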